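# Regular Kuramoto Networks Whose Only Globally Synchronizing Islands Are Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controlled islanding splits a network of coupled oscillators into subnetworks that are stable on their own. If the split is chosen before the disturbance is known, each island should synchronize from almost every initial state. With identical natural frequencies, trees have this property, but they contain no redundant lines. In this paper, we ask whether a network of large degree always contains a better island, and we prove that it need not. For every degree $d\ge 3$ and every fixed $K$, there is a connected $d$-regular network in which every connected subgraph containing a cycle fails to synchronize from an open set of initial states, for all coupling strengths in $[1,K]$. The failure also occurs under damped swing dynamics. We deduce that, with unit couplings, the fraction of lines that globally synchronizing islands can retain in the worst $d$-regular network is $(2+o(1))/d$ as $d\to\infty$. The construction is probabilistic and the networks are very large.**

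## I. Introduction

When a disturbance threatens to spread through a power grid, the operator may open lines so that the grid separates into islands. This helps only if the islands then settle into synchronous operation. Cheng, Niu, Clark, and Poovendran [1] build that requirement into the choice of islands. They encode an islanding by a spanning tree of an augmented graph and certify stability, for a prescribed set of post-disturbance states, with an energy function. For sinusoidally coupled generators, their certificate concerns a sublevel set of the energy $\sum(1-\cos(\theta_u-\theta_v))$.

An islanding prepared in advance cannot rely on knowledge of the post-disturbance state. The natural requirement is then that each island be *globally synchronizing*, meaning that it synchronizes from almost every state. With identical frequencies this can always be arranged, since trees are globally synchronizing. A tree, however, is disconnected by the loss of any one line, and trees retain fewer lines than there are nodes. We therefore ask: *can a network with many lines per node always be split into globally synchronizing islands that keep more than a forest?*

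There are reasons to expect so. Very dense graphs and good expanders are globally synchronizing [2], [3]. The standard obstruction is a twisted state, in which the phases wind around a ring, and a long ring can be cut open by removing a small fraction of its lines. We show that the answer is nevertheless negative. The idea is to place a very large number of twists in one sparse network, so that no island can disrupt them all.

For oscillators with identical natural frequencies, our contributions are as follows.

- For all $d\ge3$ and $K\ge1$, we prove that there are connected $d$-regular graphs of arbitrarily large girth with the following property. A connected subgraph, induced or not, with arbitrary couplings in $[1,K]$, is globally synchronizing if and only if it is a tree (Theorem 1).
- For unit couplings, we show that the fraction of lines that can be retained in the worst $d$-regular network is $(2+o(1))/d$ (Theorem 2).
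- We develop a criterion that turns an approximate equilibrium into an energy barrier. It uses expansion of small sets only, and needs no spectral gap of the island (Proposition 2).

Section II reviews related work, and Section III gives the model and background. Section IV states the problem and constructs the network. Section V develops the tools for verifying that an island fails to synchronize. Section VI proves the two theorems, and Section VII concludes.

## II. Related Work

Lyapunov conditions were incorporated into islanding in [1] and extended to reconnection in [4]. These works optimize over the islandings of a given network. We study what the best islanding can achieve when stability is required from almost all states.

Global synchronization is known for complete and very dense graphs [2] and for sufficiently good expanders, including random regular graphs of large degree [3]. Wu [5] excludes nonsynchronized local minima for couplings of rank-width one. Canale, Monzón, and Robledo [6], [7] developed a structural theory and showed that every connected graph is an induced subgraph of a globally synchronizing one. The facts about trees, blocks, and subdivided edges in Lemmas 1–3 go back to that line of work. We include short proofs of the weighted forms that we need.

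Nonsynchronized stable states are known for rings and dense circulant graphs [8], [9], for denser clustered graphs [10], and for cubic graphs [11]. Carvallo, Groisman, and Mitsche [12] proved that random cubic graphs have such states, by locating one near a short cycle. Each of these results exhibits a bad state of the given graph. We must exhibit one in every subgraph that contains a cycle, even though the subgraph and its weights are chosen after the network. We know of no earlier result of this kind for large degree.

The closest combinatorial result is that of Moshkovitz and Shapira [13], who construct graphs of large degree and girth whose large subgraphs all expand poorly. This defeats the sufficient condition of [3]. It does not produce a nonsynchronized stable state, since poor expanders such as paths can be globally synchronizing.

Our construction uses the classical link between hypercontractivity and expansion of small sets [14]. The cutting step in Lemma 7 is in the spirit of the improved Cheeger inequality [15]. Finding equilibria with a prescribed winding by convex minimization is also a known technique; see [16].

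## III. Preliminaries

This section describes the dynamics and the islanding model, and then collects the results that we quote.

### A. System and Islanding Model

Graphs are finite and simple. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\|t\|\in[0,\pi]$ be the distance from $t$ to $0$ in $\mathbb T$. For an oriented edge $e=(u,v)$, write $\nabla_e f=f_v-f_u$. Sums over edges use one orientation of each edge.

A connected graph $H$ with couplings $\Gamma_e>0$ has energy and dynamics

$$W_H(\theta)=\sum_{e\in E(H)}\Gamma_e(1-\cos\nabla_e\theta),\qquad \dot\theta_v=-\frac{\partial W_H}{\partial\theta_v}. \tag{1}$$

This is the generator model of [1, Section V-B] with identical frequencies, written in a rotating frame. A state is *synchronized* if all phases agree. The weighted graph $H$ is *globally synchronizing* if $W_H(\theta(t))\to0$ for almost every initial state. We also consider the damped swing dynamics

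$$m_v\ddot\theta_v+\delta_v\dot\theta_v=-\frac{\partial W_H}{\partial\theta_v},\qquad m_v,\delta_v>0. \tag{2}$$

An *islanding* of $G=(V,E)$ is a partition of $V$ into sets that induce connected subgraphs, called islands. An edge is *retained* if it lies within an island.

*Definition 1:* A *trap* for $H$ is a closed set $B\subseteq\mathbb T^{V(H)}$ that contains no synchronized state, and that contains a state whose energy is less than the minimum energy on the boundary of $B$.

### B. Background

We use two published results.

*Regular subgraphs* [17]. For every $d$ there is $c_d$ such that every graph with maximum degree at most $\Delta$, where $\Delta\ge2$, and average degree at least $c_d\ln\Delta$ has a $d$-regular subgraph.

*Bounded differences* [18]. Let $X$ be a function of independent variables that changes by at most $a_i$ when the $i$th variable changes. Then $\Pr(|X-\mathbb EX|>t)\le2\exp(-2t^2/\sum a_i^2)$.

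We also use the series and parallel laws and Rayleigh monotonicity for electrical networks [19].

For $0<a<\pi/2$, let $\Phi_a$ be the even $C^2$ function with $\Phi_a(0)=0$ and $\Phi_a''(x)=\cos(\min\{|x|,a\})$. It equals $1-\cos x$ on $[-a,a]$ and satisfies

$$\cos a\le\Phi_a''\le1,\qquad \tfrac12\Phi_a'(x)^2\le\Phi_a(x)\le\tfrac12x^2. \tag{3}$$

## IV. Problem Formulation

We first state the problem, then reduce the class of islands that must be examined, and finally construct the network.

### A. Problem Statement

For a graph $G$ with unit couplings, let $\mu(G)$ be the largest fraction of edges retained by an islanding whose islands are all globally synchronizing. Let $\mu_d$ be the infimum of $\mu(G)$ over $d$-regular graphs.

*Problem 1:* Does every graph of sufficiently large degree have a globally synchronizing subgraph that contains a cycle? How does $\mu_d$ behave as $d\to\infty$?

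### B. Reduction of the Candidate Islands

*Lemma 1:* If $H$ has a trap, then $W_H$ has a nonsynchronized local minimum, and both (1) and (2) fail to synchronize from a nonempty open set of initial conditions. If a block (maximal 2-connected subgraph) of $H$ has a trap, then so does $H$.

*Proof:* A minimizer of $W_H$ over a trap $B$ is interior, and so is a local minimum. The states in $B$ with energy below the boundary minimum form a nonempty open set. Trajectories of (1) starting there cannot reach the boundary, because $W_H$ is nonincreasing. On $B$, the energy is bounded away from zero. For (2), apply the same argument to $W_H+\frac12\sum m_v\dot\theta_v^2$.

Let $B'$ be a trap for a block $H'$, and let $B$ consist of the states whose restriction to $H'$ lies in $B'$. We always have $W_H\ge W_{H'}$. Each component of $H-E(H')$ contains exactly one node of $H'$, so every state of $H'$ extends to a state of $H$ with equal energy. Hence $B$ is a trap. ∎

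*Lemma 2:* Every tree with positive couplings is globally synchronizing.

*Proof:* Modulo rotation, the edge differences are independent coordinates. The critical points have all differences in $\{0,\pi\}$ and are nondegenerate. Each of them other than synchrony has an unstable direction, so its stable manifold has measure zero. ∎

From now on, $K$ is a positive integer, all couplings lie in $[1,K]$, and $L=9K$. A *thread* of $H$ is a path with $L$ edges whose interior nodes have degree two in $H$.

*Lemma 3:* A 2-connected graph $H$ with a thread has a trap.

*Proof:* Orient the thread from one end to the other. Put $z_e=2\pi/L$ on its edges and $z_e=0$ elsewhere. Then $z\equiv\nabla x\pmod{2\pi}$ for some state $x$. With $\Phi=\Phi_{\pi/4}$, let $f\in\mathbb R^{V(H)}$ minimize $\sum_e\Gamma_e\Phi(z_e+\nabla_ef)$. Put $\xi=z+\nabla f$ and $J_e=\Gamma_e\Phi'(\xi_e)$.

By optimality, $J$ is conserved at every node, so it has a constant value $I$ along the thread. Comparing with $f=0$ and using (3) gives

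$$\frac{LI^2}{2K}\le\frac{KL}{2}\Big(\frac{2\pi}{L}\Big)^2 .$$

Thus $|I|\le2\pi/9<\sin(\pi/4)$.

Off the thread, $J$ is a flow of value $|I|$ between the ends of the thread. It has the sign of $\nabla f$, so it has no directed cycle, and therefore $|J_e|\le|I|$. It follows that $|\xi_e|<\pi/4$ on every edge.

Hence $\theta=x+f$ is a critical point of $W_H$ whose Hessian is positive definite modulo rotation. It is not synchronized, because $\xi$ sums to $2\pi$ around a cycle through the thread. A small closed tubular neighborhood of the rotations of $\theta$ is a trap. ∎

It remains to handle 2-connected subgraphs without threads. We call these *cores*.

### C. Construction of the Network

For odd $N\ge3$ and $k\ge1$, the *host graph* has node set $\mathbb Z_N^k$, with $u$ adjacent to $v$ when $v_j-u_j=\pm1$ for every $j$. It has $n=N^k$ nodes and degree $2^k$. For $e=(u,v)$, write $s_j(e)=v_j-u_j\in\{\pm1\}$. Each coordinate defines a twisted state

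$$x^j_v=\sigma v_j,\qquad \sigma=2\pi/N .$$

*Lemma 4:* With $\alpha=1/(5N^3)$, every set $S$ spans at most $2^{k-1}|S|(|S|/n)^\alpha$ host edges.

*Proof:* Norms in this proof refer to uniform probability measures. Let $P$ be the simple random walk operator on $\mathbb Z_N$, and let $r=2+N^{-3}$.

For a constant $c\neq0$ and a function $h$ of mean zero, the function $t\mapsto\|c+th\|_r^2$ has derivative zero at $0$. By Hölder's inequality, its second derivative is at most $2(r-1)\|h\|_r^2$. Hence $\|c+h\|_r^2\le c^2+(r-1)\|h\|_r^2$, and this also holds for $c=0$.

Since $N$ is odd, $\|Ph\|_2\le\cos(\pi/N)\|h\|_2$. Therefore

$$\|c+Ph\|_r^2\le c^2+(r-1)N^{1-2/r}\cos^2(\pi/N)\|h\|_2^2\le\|c+h\|_2^2 .$$

The last step uses $(r-1)N^{1-2/r}\le\exp(N^{-3}(1+\frac12\ln N))$ and $\cos^2(\pi/N)\le\exp(-\pi^2/N^2)$.

Thus $P$ is a contraction from $L^2$ to $L^r$. By Minkowski's inequality, so is $P^{\otimes k}$. Hölder's inequality now gives

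$$\langle1_S,P^{\otimes k}1_S\rangle\le(|S|/n)^{3/2-1/r}\le(|S|/n)^{1+\alpha}.$$

The number of edges in $S$ is $2^{k-1}n$ times the left side. ∎

Call a subtree $T$ of the host *$\zeta$-balanced* if, for uniformly random $j\in\{1,\dots,k\}$, the pattern $(s_j(e))_{e\in E(T)}$ is within total variation distance $\zeta$ of independent uniform signs.

*Proposition 1:* Let $D\ge8$ and $0<\eta<1$. There is $C_0=C_0(D,\eta)>0$ such that the following holds for every odd $N\ge3$, with $\gamma=\exp(-C_0N^3)$. For every $\ell$, every $\zeta>0$, and all sufficiently large $k$, the host has a spanning subgraph $G_0$ such that:

1. its maximum degree is at most $2D$, its average degree is at least $D/2$, and its girth exceeds $\ell$;
2. every set $S$ with $|S|\le\gamma n$ spans at most $(1+\eta)|S|$ edges;
3. every subtree with at most $\ell$ edges is $\zeta$-balanced.

It is essential below that $\gamma$ does not depend on $\ell$, $\zeta$, or $k$.

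*Proof:* Keep each host edge independently with probability $D/2^k$. There are at most $4^t$ rooted plane trees with $t$ edges, and each has $n2^{kt}$ homomorphisms into the host. So the expected number of kept subtrees with $t$ edges is at most $n(4D)^t$.

Put $a_0=4D(2D/\eta)^\eta$ and $C_0=10\eta^{-1}\ln(2a_0)$, so that $a_0\gamma^{\alpha\eta/2}=1/2$. Put $t_0=4/(\alpha\eta)$.

If property 2 fails, it fails for a connected set. If this set has $t$ nodes, it contains a spanning tree and at least $\eta t$ further edges. Given the tree, Lemma 4 bounds the expected number of further edges by $\frac D2t(t/n)^\alpha$. By the Chernoff bound, there are at least $\eta t$ of them with probability at most $((2D/\eta)(t/n)^\alpha)^{\eta t}$. For $t_0\le t\le\gamma n$, the expected number of such sets is therefore at most

$$n\big(a_0(t/n)^{\alpha\eta}\big)^t\le n2^{-t}(t/n)^{\alpha\eta t/2}\le 2^{-t}t^2/n .$$

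With probability $1-o(1)$ as $k\to\infty$, there are none.

We now make three deletions.

First, delete an edge from each cycle of length at most $\max\{\ell,t_0\}$. This also secures property 2 for sets with fewer than $t_0$ nodes. The expected number of cycles of length $t$ is at most $nD^t2^{-k}=o(n)$.

Second, delete an edge from each unbalanced subtree with at most $\ell$ edges. Under a uniformly random homomorphism of a fixed tree, the $k$ sign patterns are independent and uniform. By the law of large numbers, only an $o(1)$ fraction of the homomorphisms are unbalanced. The expected number of deletions is thus $o(n)$.

Third, delete all edges at nodes of degree above $2D$. By Chebyshev's inequality, a kept edge is deleted in this way with probability at most $2/D\le1/4$.

The number of remaining edges has expectation at least $3Dn/8-o(n)$ and never exceeds $Dn$. Hence some outcome satisfies property 2 and has at least $Dn/4$ edges. ∎

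## V. Verification of Island Instability

In this section we show that a spread-out approximate equilibrium of a core yields a trap. We then estimate how far a twisted state must move to become such an approximate equilibrium.

Fix an integer $D\ge8$ and set

$$\Delta=2D,\quad \eta=\frac1{4L\Delta},\quad \Lambda=\frac{2\Delta}{\eta^2},\quad q=\frac{2KL}{2KL+1},\quad \rho=q^{1/(2L)} .$$

Fix $\kappa>0$ so small that

$$K\kappa(1+32\Delta\Lambda)\le\tfrac1{20},\qquad \cos^2\kappa\ge\rho. \tag{4}$$

These numbers, and the constants $C_0,C_1,\dots$, depend only on $D$ and $K$.

Throughout the section, $G_0$ is given by Proposition 1 with $\ell\ge L$, and $H\subseteq G_0$ is a core. For $A\subseteq V(H)$, let $\partial A$ be the set of edges of $H$ with exactly one end in $A$. Let $E(A)$ be the set with both ends in $A$, and let $W_A$ be the part of $W_H$ that comes from $E(A)$. For $g\in\mathbb T^A$, define

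$$Q_A(g)=\sum_{e\in E(A)}\|\nabla_eg\|^2 .$$

### A. Expansion of Small Sets

*Lemma 5:* Every $S\subseteq V(H)$ with $|S|\le\gamma n$ satisfies $|\partial S|\ge\eta|S|$. In particular, $|V(H)|>\gamma n$.

Moreover, let $g\in\mathbb T^A$, $t\in\mathbb T$, and $w>0$. If at most $\gamma n$ nodes of $A$ satisfy $\|g_v-t\|<w$, then

$$|\{v\in A:\|g_v-t\|\le w/2\}|\le4\Lambda\big(Q_A(g)/w^2+|\partial A|\big). \tag{5}$$

*Proof:* Let $S_3$ be the set of nodes of $S$ with degree at least three in $H$. Summing degrees and using property 2 gives $|\partial S|\ge|S_3|-2\eta|S|$.

The other nodes of $S$ have degree two. Since $H$ has no thread and its girth exceeds $L$, they induce paths with fewer than $L$ nodes each. The two edges leaving such a path end in $S_3$ or belong to $\partial S$. Hence

$$|S|\le|S_3|+\tfrac L2(\Delta|S_3|+|\partial S|)\le L\Delta(|S_3|+|\partial S|)\le2L\Delta|\partial S|+\tfrac12|S| .$$

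This proves the first claim.

Now let $\psi\ge0$ be supported on at most $\gamma n$ nodes. Applying the first claim to the level sets of $\psi^2$, and then using Cauchy–Schwarz, gives

$$\eta\sum_v\psi_v^2\le\sum_e|\nabla_e(\psi^2)|\le\Big(\sum_e(\nabla_e\psi)^2\Big)^{1/2}\Big(2\Delta\sum_v\psi_v^2\Big)^{1/2}.$$

Thus $\sum\psi_v^2\le\Lambda\sum(\nabla_e\psi)^2$. To obtain (5), take $\psi_v=\max\{0,1-\|g_v-t\|/w\}$ on $A$ and $\psi_v=0$ elsewhere. ∎

### B. Energy Barriers

For a parameter $\beta>0$, put $b(A)=|\partial A|+\beta n$.

*Definition 2:* A state $\theta$ is a *$\beta$-equilibrium* if all but at most $\beta n$ nodes $v$ of $H$ satisfy both $|\partial W_H/\partial\theta_v|\le\beta$ and $\|\nabla_e\theta\|\le\kappa$ for every edge $e$ at $v$. A function $g\in\mathbb T^A$ is *concentrated* if some closed arc of length $1$ contains $g_v$ for all but at most $\gamma n/8$ nodes of $A$.

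*Lemma 6:* There is $C_1$ such that, for every $\beta>0$, every $\beta$-equilibrium $\theta$, every $A\subseteq V(H)$, and every concentrated $g\in\mathbb T^A$,

$$W_A(\theta+g)-W_A(\theta)\ge\tfrac1{20}Q_A(g)-C_1b(A).$$

*Proof:* Adding a constant to $g$ changes neither side, so assume that the arc is $[-\frac12,\frac12]$. Represent each $g_v$ by a real number in $[-\pi,\pi)$. With $J_e=\Gamma_e\sin\nabla_e\theta$, the left side equals

$$\sum_{E(A)}\Gamma_e\cos(\nabla_e\theta)(1-\cos\nabla_eg)+\sum_{E(A)}J_e\nabla_eg+\sum_{E(A)}J_e(\sin\nabla_eg-\nabla_eg). \tag{6}$$

At most $\Delta\beta n$ edges have $\|\nabla_e\theta\|>\kappa$. On every other edge, $\cos\nabla_e\theta\ge\frac12$ and $|J_e|\le K\kappa$. Since $1-\cos y\ge2\|y\|^2/\pi^2$, the first sum in (6) is at least $Q_A(g)/10-3K\Delta\beta n$.

The second sum equals $\sum_{v\in A}g_v\,\partial W_A/\partial\theta_v$. Its absolute value is at most $\pi(\beta n+K\Delta\beta n+K|\partial A|)$.

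For the third sum, let $U=\{v\in A:|g_v|>2\}$. Applying (5) with $t=\pi$ and $w=\pi-\frac12$ gives

$$|U|\le4\Lambda(Q_A(g)+|\partial A|).$$

We have $|\sin y-y|\le\|y\|^2$ for $|y|\le4$, and $|\sin y-y|\le8$ for $|y|\le2\pi$. So the third sum has absolute value at most

$$K\kappa\big(Q_A(g)+8\Delta|U|\big)+8K\Delta\beta n .$$

After substituting the bound on $|U|$, the coefficient of $Q_A(g)$ here is at most $1/20$ by (4). All remaining error terms are bounded by constant multiples of $b(A)$. ∎

A core may have severe bottlenecks, so a function with small $Q_{V(H)}$ need not be concentrated. The next lemma finds a part of the core on which this implication does hold. Put $C_2=20(C_1+2K+1)$.

*Lemma 7:* There are a constant $C_4$ and a number $\beta$, depending only on $D$, $K$, and $N$, with

$$\exp(-C_4N^6)\le\beta\le\gamma/100,$$

for which the following holds. Every core $H$ has a set $A$ with $|A|\ge\gamma n$ such that every $g\in\mathbb T^A$ with $Q_A(g)\le C_2b(A)$ is concentrated.

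*Proof:* First consider any $\beta$, any $A$, and any $g$ with $Q_A(g)\le C_2b(A)$. Divide $\mathbb T$ into 13 equal arcs. Divide each of these into $\lceil1/\gamma\rceil$ equal subarcs, which have half-length $w\ge\pi\gamma/26$. In each of the 13 arcs, choose a subarc whose interior contains $g_v$ for at most $\gamma n$ nodes.

The midpoints of the chosen subarcs cut $\mathbb T$ into 13 half-open arcs, each of length less than $4\pi/13<1$. Their preimages under $g$ partition $A$ into $A_1,\dots,A_{13}$.

An edge between two different parts either has $\|\nabla_eg\|\ge w$ or has an end whose value is within $w/2$ of a chosen midpoint. By (5), the number of such edges is at most

$$Q_A(g)/w^2+52\Delta\Lambda\big(Q_A(g)/w^2+|\partial A|\big).$$

Hence, for a constant $C_3\ge1$,

$$b(A_m)\le C_3\gamma^{-2}b(A)\qquad(m=1,\dots,13). \tag{7}$$

Let $p$ be the least integer with $2^p>C_3\gamma^{-2}$, and set

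$$\beta=\eta\gamma^{p+3}/(100C_3).$$

Both $p$ and $\ln(1/\gamma)$ are $O(N^3)$, which gives the stated bounds on $\beta$.

Choose $A$ to minimize $b(A)|A|^p$ among subsets of $V(H)$ with at least $\gamma n$ nodes. By Lemma 5, $V(H)$ is a candidate. Comparing with it gives $b(A)\le\beta n\gamma^{-p}$.

Consider a part with $|A_m|\le|A|/2$. By (7), $b(A_m)|A_m|^p<b(A)|A|^p$, so the choice of $A$ forces $|A_m|<\gamma n$. Lemma 5 and (7) then give

$$|A_m|\le b(A_m)/\eta\le\gamma n/100 .$$

This applies to all parts except a largest one. Those twelve parts contain at most $\gamma n/8$ nodes in total, so $g$ is concentrated. ∎

We fix this value of $\beta$, and call the set $A$ an *anchor* of $H$.

*Proposition 2:* Let $A$ be an anchor of a core $H$. If there is a $\beta$-equilibrium $\theta$ with $|\sum_{v\in A}e^{\mathrm i\theta_v}|\le|A|/2$, then $H$ has a trap.

*Proof:* Let

$$B=\{\theta+g:\ g\in\mathbb T^{V(H)},\ Q_A(g)\le C_2b(A)\}.$$

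If $B$ contained a synchronized state, then $Q_A(\theta)\le C_2b(A)$, and $\theta$ would be concentrated on $A$. This would give

$$\Big|\sum_{v\in A}e^{\mathrm i\theta_v}\Big|\ge\big(\tfrac78\cos\tfrac12-\tfrac18\big)|A|>|A|/2,$$

contrary to the hypothesis.

Let $\theta+g$ have least energy on the boundary of $B$. Then $Q_A(g)=C_2b(A)$, and $g$ is concentrated on $A$. Replace $g$ by zero on $A$ and leave it unchanged elsewhere. The new state lies in $B$. Each edge of $\partial A$ gains at most $2K$ in energy. By Lemma 6, the total energy therefore falls by at least

$$(C_2/20-C_1)b(A)-2K|\partial A|\ge b(A)>0 .$$

Hence $B$ is a trap. ∎

### C. Relaxation of Twisted States

The twists $x^j$ are generally not equilibria of $H$, so we correct them. Let $\Phi=\Phi_\kappa$. Given edge offsets $z$ with $z_{uv}=-z_{vu}$, let $f(z)\in\mathbb R^{V(H)}$ be the unique minimizer of

$$\sum_e\Gamma_e\Phi(z_e+\nabla_ef)+\frac\beta2\sum_uf_u^2 . \tag{8}$$

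It satisfies

$$\beta f_u=\sum_{u'\sim u}\Gamma_{uu'}\Phi'(z_{uu'}+f_{u'}-f_u). \tag{9}$$

Suppose that the girth exceeds $2R+1$. Then the ball $T$ of radius $R$ about a node $v$ of $H$ is a tree rooted at $v$. Let $F_v(z)$ be the root value of the minimizer of (8) on $T$, subject to $f=0$ at depth $R$. It depends only on the offsets on $T$.

We need the correction to be small outside a fraction of the nodes that is much less than $\beta$, and $\beta$ may be as small as $\exp(-C_4N^6)$. A Gaussian tail $\exp(-O(N^2))$ would not suffice. Bounded offsets and the branching of $T$ together give a doubly exponential tail.

*Lemma 8:* Suppose that $N\ge32\pi/\kappa$, and let $r_0=\lfloor\kappa N/(32\pi)\rfloor$. If the offsets on $T$ are independent and uniform on $\{\pm\sigma\}$, then

$$\Pr\big(|F_v(z)|>\kappa/8\big)\le\varepsilon_N:=2\exp\big(-\tfrac14(1-\rho)\rho^{-r_0}\big).$$

The bound does not depend on $R$ or $\beta$.

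*Proof:* Orient $T$ away from $v$. An edge has *level* $r$ if it ends at depth $r$. The function $F_v$ is odd, and it is $C^1$ by the implicit function theorem.

Differentiating (9) shows that $\partial F_v/\partial z_e$ equals the current $I_e(c)$ through $e$ in the following electrical network. Each edge has conductance

$$c_e=\Gamma_e\Phi''(z_e+\nabla_ef)\in[\Gamma_e\cos\kappa,\ \Gamma_e].$$

The nodes at depth $R$ are grounded, every other node is joined to ground by a conductance $\beta$, and a unit current enters at $v$. The currents are nonnegative, and on each level they sum to at most one.

Let $Y_e(c)$ be the effective conductance to ground of the branch that begins with $e$. Of the current arriving at a node, an outgoing edge $e$ takes the share

$$\frac{Y_e(c)}{\beta+\sum_{e'}Y_{e'}(c)},$$

where $e'$ ranges over the outgoing edges of that node. By Rayleigh monotonicity and scaling, $Y_e(\Gamma)\cos\kappa\le Y_e(c)\le Y_e(\Gamma)$. So an edge of level $r$ satisfies, for all offsets,

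$$I_e(c)\le\bar I_e:=(\cos\kappa)^{-r}I_e(\Gamma).$$

Since $H$ has no thread, every branch reaches either depth $R$ or a node with at least two children within $L$ edges. By induction from the leaves, its resistance under $\Gamma$ is at most $L+2L/2=2L$. Thus $1/(2L)\le Y_e(\Gamma)\le K$, and at a node with at least two children every share is at most $q$.

The path to an edge of level $r$ passes through at least $r/L-1$ such nodes. Hence $I_e(\Gamma)\le q^{r/L-1}\le2\rho^{2r}$. Together with (4), this gives

$$\sum_{e\text{ of level }r}\bar I_e^{\,2}\le\rho^{-r}\cdot2\rho^{2r}\sum_{e\text{ of level }r}I_e(\Gamma)\le2\rho^r. \tag{10}$$

Let $z'$ be obtained from $z$ by setting the offsets on levels $1,\dots,r_0$ to zero. Integrating the derivative along the segment from $z'$ to $z$ gives

$$|F_v(z)-F_v(z')|\le\sigma r_0\le\kappa/16 .$$

The variable $F_v(z')$ has mean zero, because $F_v$ is odd. Changing one sign changes it by at most $2\sigma\bar I_e$. By (10), the squares of these bounds sum to at most $8\sigma^2\rho^{r_0}/(1-\rho)$. The bounded differences inequality with $t=\kappa/16\ge\sigma$ completes the proof. ∎

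*Lemma 9:* If $|z_e|\le1$ for all $e$, then

$$|f_v(z)-F_v(z)|\le\frac{2K\Delta}{\beta}\Big(\frac{K\Delta}{K\Delta+\beta}\Big)^R. \tag{11}$$

*Proof:* Evaluating (9) at a positive maximum or a negative minimum shows that the minimizers on $H$ and on $T$ are both bounded in absolute value by $K\Delta/\beta$. Let $y$ be their difference on $T$. At each node $u$ of depth less than $R$, subtracting the two equations gives

$$\beta y_u=\sum_{u'\sim u}c_{uu'}(y_{u'}-y_u)$$

for some $c_{uu'}\in(0,K]$. Hence $|y_u|\le\frac{K\Delta}{K\Delta+\beta}\max_{u'\sim u}|y_{u'}|$. Iterating $R$ times from $v$ gives (11). ∎

## VI. Limits of Globally Synchronizing Islanding

We can now answer both parts of Problem 1.

*Theorem 1:* For all integers $d\ge3$, $K\ge1$, and $\ell_0\ge 3$, there is a connected $d$-regular graph $G$ of girth greater than $\ell_0$ with the following property. Let $H$ be any connected subgraph of $G$, with any couplings in $[1,K]$. Then $H$ is globally synchronizing under (1) if and only if it is a tree. If $H$ contains a cycle, then $W_H$ has a nonsynchronized local minimum, and both (1) and (2) fail to synchronize from a nonempty open set of initial conditions.

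*Proof:* Choose the parameters in the following order.

1. Choose an integer $D\ge8$ with $D/2\ge c_d\ln(2D)$. This fixes the constants of Section V.
2. Choose an odd $N\ge32\pi/\kappa$ with $\varepsilon_N\le\zeta:=\beta/(8(\Delta+1))$. This is possible because $\varepsilon_N$ decays doubly exponentially in $N$, while $\beta\ge\exp(-C_4N^6)$.
3. Choose $R$ so that the right side of (11) is at most $\kappa/8$.
4. Put $\ell=\max\{\ell_0,L,2R+1,\Delta^{R+1}\}$, and take $G_0$ from Proposition 1 with $k>32/\gamma$.

By [17], $G_0$ has a connected $d$-regular subgraph $G$. By Lemmas 1–3, it suffices to find a trap in every core $H\subseteq G_0$, for every choice of couplings in $[1,K]$.

Fix such a core and an anchor $A$. For each coordinate $j$, put

$$z^j=\sigma s_j,\qquad f^j=f(z^j),\qquad \theta^j=x^j+f^j .$$

We show that some $\theta^j$ satisfies the hypotheses of Proposition 2.

Fix a node $v$. Its ball of radius $R$ in $H$ is a tree with at most $\ell$ edges, so it is $\zeta$-balanced. By Lemmas 8 and 9, the fraction of indices $j$ with $|f^j_v|>\kappa/4$ is at most $\varepsilon_N+\zeta\le2\zeta$.

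Let $X_j$ consist of the nodes with $|f^j_v|>\kappa/4$, together with their neighbors. The average of $|X_j|$ over $j$ is at most $2\zeta(\Delta+1)n=\beta n/4$. Therefore $|X_j|\le\beta n$ for at least $3k/4$ indices.

If $v\notin X_j$, then every edge at $v$ satisfies

$$|z^j_e+\nabla_ef^j|\le\sigma+\kappa/2\le\kappa .$$

On this range $\Phi'=\sin$, so (9) gives $|\partial W_H/\partial\theta_v|=\beta|f_v^j|\le\beta$ at $\theta^j$. Thus $\theta^j$ is a $\beta$-equilibrium whenever $|X_j|\le\beta n$.

The functions $v\mapsto e^{\mathrm ix^j_v}$ are distinct characters of $\mathbb Z_N^k$. By Bessel's inequality,

$$\sum_{j=1}^k\Big|\sum_{v\in A}e^{\mathrm ix^j_v}\Big|^2\le n|A| .$$

The inner sum therefore exceeds $|A|/4$ in modulus for at most $16n/|A|\le16/\gamma<k/2$ indices. Choose an index $j$ that is not among these and has $|X_j|\le\beta n$. Then

$$\Big|\sum_{v\in A}e^{\mathrm i\theta^j_v}\Big|\le\frac{|A|}4+\frac{\kappa|A|}4+2\beta n\le\frac{|A|}2 .$$

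Proposition 2 now gives a trap. ∎

The bound $K$ must be fixed before the network is chosen. In any connected graph, give a spanning tree coupling $K$ and all other edges coupling $1$. As $K\to\infty$, the function $W/K$ converges in $C^2$ to the energy of the tree. For large $K$ its critical points modulo rotation are therefore nondegenerate, with exactly one local minimum, and the graph is globally synchronizing.

Theorem 1 limits the retained edges to a forest. The next result shows that, for large degree, nearly this many edges can always be retained.

*Theorem 2:* With unit couplings, $\mu_d<2/d$ for every $d\ge3$, and $d\mu_d\to2$ as $d\to\infty$.

*Proof:* In the graph of Theorem 1, globally synchronizing islands retain at most $|V|-1$ of the $d|V|/2$ edges. This gives the upper bound.

For the lower bound, fix $0<\epsilon<1/3$ and put $t=\lceil4/\epsilon^2\rceil$. Let $G=(V,E)$ be $d$-regular with $d\ge4^{t+1}/\epsilon^2$. Declare each node a *center* independently with probability $\epsilon$. Call a node *poor* if it has fewer than $\epsilon d/2$ neighboring centers. By Chebyshev's inequality, this has probability at most $4/(\epsilon d)\le\epsilon$. We may therefore fix the centers so that the set $U$ of nodes that are neither centers nor poor has at least $(1-2\epsilon)|V|$ elements.

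We form islands one at a time, each from an unused center and $t$ nodes that are removed from $U$. While $|U|\ge\epsilon|V|$, at least $\epsilon^2d|V|/2$ edges join $U$ to centers. At most $|V|/t$ centers have been used, and they account for at most $\epsilon^2d|V|/4$ of these edges. So some unused center has at least $\epsilon^2d/4\ge4^t$ neighbors in $U$.

By Ramsey's theorem, $t$ of these neighbors form a clique or an independent set. Together with the center, they induce a complete graph or a star. Both are globally synchronizing, by [2] and Lemma 2.

When $|U|<\epsilon|V|$, make every unassigned node its own island. At least $(1-3\epsilon)|V|$ nodes have been removed from $U$, and each retains its edge to its center. Hence $\mu(G)\ge2(1-3\epsilon)/d$. ∎

## VII. Conclusions

We asked how much of a network of identical oscillators can be kept when every island must synchronize from almost every state. In the worst case, only a forest can be kept. This holds in every degree $d\ge3$, even if lines inside islands may be opened and couplings may be retuned within a fixed range. A guarantee of redundant islands in arbitrary networks must therefore give up one of these requirements, for example by restricting the post-disturbance states as in [1].

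Our networks are extremely large relative to their degree, and they do not model physical grids. We have not determined how small such networks can be, or what fraction of lines can be guaranteed in restricted classes such as planar networks.
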